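# Robustness Margins of Filter-based System Level Tube-MPC with One Uncertain Input Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filter-based system level tube-MPC (SLTMPC) handles model uncertainty without a precomputed robustly stabilizing gain. This paper asks how much uncertainty its constraints can accommodate. We consider single-input systems whose input vector depends affinely on one time-varying parameter, with a hyperrectangular auxiliary disturbance set, a free horizon, and sufficiently small additive disturbances. We reduce feasibility exactly to an interpolation condition on two scalar filters, and compare the resulting margin with that of the best causal, possibly nonlinear, controller. If at most two open-loop eigenvalues lie on or outside the unit circle, the margins agree up to an absolute constant. If no eigenvalue lies outside the circle, and those on it are nonresonant or at most two in number, the margins are equal. A resonant system with four states shows that these hypotheses cannot simply be dropped. Static gains admit no such guarantee: for an undamped oscillator their margin is at most 15, while that of SLTMPC grows at least linearly with the horizon.

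## 1 Introduction

Tube-based model predictive control (MPC) for uncertain models needs terminal ingredients that keep the state bounded for every admissible model. Many schemes obtain them from a common stabilizing gain [3,4], while others assign an input to each vertex of a tube designed offline [5]. Filter-based SLTMPC, introduced by Chen et al. [2], instead optimizes the tube controller together with a disturbance filter that covers the model error. Sieber, Didier, and Zeilinger [1] made this method recursively feasible through terminal constraints that are also optimized online. These constraints do not presuppose a robustly stabilizing gain. This raises the question of whether they can be feasible when no such gain exists, and how close they come to the limit of what feedback can achieve.

For time-varying uncertainty, this limit is described by contractive sets and their generally nonlinear control laws [6]. Blanchini and Megretski [7] showed that nonlinear feedback can tolerate more uncertainty than static linear gains; see [8] for a related example with switching delays. For constant uncertainty, rank-one problems admit a convex parameterization of linear controllers [9], and the benefits and limits of controller memory were recently studied in [10,11]. These constant-parameter results do not provide the invariant sets needed here. Sufficient $\ell_1$ conditions of the kind that arise in SLTMPC appear in robust system level synthesis [12] and in superstable design [13]. To our knowledge, no converse result compares the constraints of [1] with nonlinear feedback.

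*Contributions:* For single-input systems with one uncertain parameter in the input vector, we prove three results on SLTMPC with hyperrectangles, a free horizon, and small additive disturbances.

(i) We give a necessary and sufficient feasibility criterion (Theorem 3).

(ii) We show that SLTMPC attains the optimal margin for nonresonant systems without eigenvalues outside the unit circle (Theorem 4). It is within a factor of 100 for all systems with at most two non-decaying modes (Theorem 6). With four such modes the gap can be infinite (Proposition 7).

(iii) We show that it outperforms all static gains by an unbounded factor, already with two states (Theorem 8).

Section 2 defines the margins. Section 3 reduces the MPC constraints to a stationary filter, from which Section 4 derives the criterion. Sections 5 and 6 contain the comparisons with nonlinear and static feedback, and Section 7 concludes. The Appendix collects the remaining estimates.

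## 2 Preliminaries

### 2.1 Notation & Definitions

The symbols $\oplus$, $\ominus$, and $\mathrm{co}$ stand for Minkowski sum, Pontryagin difference, and convex hull, and $h_{\mathcal S}$ is the support function of $\mathcal S$. A *box* is a full-dimensional, axis-parallel hyperrectangle centered at the origin. For a power series $f(\zeta)=\sum_k f_k\zeta^k$, we write $\|f\|_1=\sum_k|f_k|$. This norm is submultiplicative.

### 2.2 Problem Formulation

We study the system
$$x(k+1)=Ax(k)+(B+\delta(k)E)u(k)+w(k),\qquad |\delta(k)|\le\gamma, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R$, $\gamma>0$, and $(A,B)$ stabilizable. Coordinates are chosen such that $E$ is the first unit vector, so a single entry of the input vector is uncertain. We set $B_\pm=B\pm\gamma E$. The disturbance set $\mathcal W\ni w(k)$ and the constraint sets $\mathcal X,\mathcal U$ are compact polytopes with the origin in their interior.

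**Definition 1 (Contractive set).** A compact convex set $\mathcal S=-\mathcal S$ with nonempty interior is *contractive* if, for some $\rho\in(0,1)$, every $x\in\mathcal S$ admits an input $u$ with $Ax+B_\pm u\in\rho\mathcal S$ for both signs.

The following standard fact, cf. [6], shows that contractive sets account for all causal controllers.

**Lemma 1.** *Each of the following is equivalent to the existence of a contractive set:*

*(a) for some $\mathcal W$, system (1) has a nonempty bounded robust control invariant (RCI) set;*

*(b) for $w=0$, some causal controller achieves $\|x(k)\|\le c\rho^k\|x(0)\|$ for all $x(0)$ and $\delta(\cdot)$, with $\rho\in(0,1)$.*

*If the set in (a) is robust positively invariant (RPI) under $u=Kx$, then some set is contractive under $u=Kx$.*

**Proof.** A contractive set gives (a) directly and (b) by scaling.

Let $\mathcal S_0$ be as in (a). Its inputs are bounded, since $2\gamma Eu$ is a difference of two points of $\mathcal S_0$. The closed convex hull $\mathcal S$ of $\frac12(\mathcal S_0\oplus(-\mathcal S_0))$ is therefore RCI for $\frac12(\mathcal W\oplus(-\mathcal W))$, which contains $\epsilon\mathcal S$ for some $\epsilon\in(0,1)$. Hence $\mathcal S$ is contractive with $\rho=1-\epsilon$. This construction preserves a linear control law.

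Under (b), take the infimum of $\sup_{\delta,k}\rho^{-k}\|x(k)\|$ over all maps from past parameters to inputs. This is a norm of $x(0)$, and its unit ball is contractive with any factor in $(\rho,1)$. ∎

Next, we recall the constraints of [1, problem (32)] for system (1). The design data are a horizon $N$, an auxiliary disturbance set $\bar{\mathcal W}$, a gain $K_f$ with $A_{K_f}=A+BK_f$ Schur, and a polytope $\mathcal Z_f\ni0$. The latter is constraint admissible and RPI for $x^+=A_{K_f}x+\bar w$, $\bar w\in\bar{\mathcal W}$. It exists once $\bar{\mathcal W}$ is scaled down sufficiently.

Let $\mathcal F_i(\Phi)=\bigoplus_{j<i}\Phi_{i,j}\bar{\mathcal W}$ and $\Gamma=A\Phi^e_{N,0}+B\Phi^\nu_{N,0}+\Xi_0$. The variables $z,v,p,\Phi^e,\Phi^\nu,\Sigma,\Xi$ and $\alpha,\sigma_i\ge0$ must satisfy, for $0\le i<N$, $0\le j<i$, $1\le l<N$, and both signs,
$$z_0=x,\qquad z_{i+1}=Az_i+Bv_i+p_i, \tag{2a}$$
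$$\Phi^e_{i+1,i}=\sigma_{i+1}I,\qquad \Phi^e_{i+1,j}=A\Phi^e_{i,j}+B\Phi^\nu_{i,j}+\Sigma_{i+1,j}, \tag{2b}$$
$$\Phi^e_{N,l-1}=A\Phi^e_{N,l}+B\Phi^\nu_{N,l}+\Xi_l, \tag{2c}$$
$$z_i\in\mathcal X\ominus\mathcal F_i(\Phi^e),\qquad v_i\in\mathcal U\ominus\mathcal F_i(\Phi^\nu), \tag{2d}$$
$$z_N\in\alpha\mathcal Z_f\subseteq\mathcal X\ominus\mathcal F_N(\Phi^e),\qquad \alpha K_f\mathcal Z_f\subseteq\mathcal U\ominus\mathcal F_N(\Phi^\nu), \tag{2e}$$
$$\alpha A_{K_f}\mathcal Z_f\oplus\Gamma\bar{\mathcal W}\subseteq\alpha\mathcal Z_f, \tag{2f}$$
$$\{\pm\gamma Ev_i-p_i\}\oplus\bigoplus_{j<i}(\pm\gamma E\Phi^\nu_{i,j}-\Sigma_{i+1,j})\bar{\mathcal W}\oplus\mathcal W\subseteq\sigma_{i+1}\bar{\mathcal W}, \tag{2g}$$
$$\pm\alpha\gamma EK_f\mathcal Z_f\oplus\bigoplus_{j<N}(\pm\gamma E\Phi^\nu_{N,j}-\Xi_j)\bar{\mathcal W}\oplus\mathcal W\subseteq\sigma_N\bar{\mathcal W}. \tag{2h}$$
These constraints have a linear representation and are recursively feasible [1, Theorem 3]. The proof treats one timestep at a time, so it also covers time-varying $\delta$.

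**Definition 2 (Margins).** SLTMPC is *solvable at* $\gamma$ if (2) is feasible for all $x$ near the origin, for some $N$, box $\bar{\mathcal W}$, pair $(K_f,\mathcal Z_f)$, and set $\mathcal W$. The supremum of these $\gamma$ is the *filter margin* $\gamma_F$. The *optimal margin* $\gamma_\star$ is the supremum of the $\gamma$ for which a contractive set exists. The *static margin* $\gamma_S$ is defined like $\gamma_\star$, with inputs of the form $u=Kx$.

All three margins allow $\mathcal W$ to be small, which isolates the effect of the model uncertainty. Our goal is to determine $\gamma_F$ and compare it with $\gamma_\star$ and $\gamma_S$.

## 3 Stationary Disturbance Filters

We first remove the nominal trajectory and the terminal set from (2).

**Definition 3 (Stationary filter).** Matrices $P_0=I,P_1,\dots,P_N=0$ and row vectors $M_0,\dots,M_{N-1}$ form a *stationary filter of length $N$* for $\bar{\mathcal W}$ if, for some $\rho<1$ and both signs,
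$$\bigoplus_{k<N}R_k^\pm\bar{\mathcal W}\subseteq\rho\bar{\mathcal W},\qquad R_k^\pm:=AP_k+B_\pm M_k-P_{k+1}. \tag{3}$$

Condition (3) is preserved by scaling $\bar{\mathcal W}$, by padding with zeros, and, due to convexity, by decreasing $\gamma$. Suppose infinite sequences satisfy the inclusion for all partial sums, and $P_k\to0$. Replacing $P_L$ by zero for large $L$ then yields a stationary filter, because only $R^\pm_{L-1}$ changes, and it changes by $P_L$. We call this *truncation*.

**Lemma 2.** *Let $\bar{\mathcal W}$ be a box. If a stationary filter of length $N$ exists, then (2) with horizon $N$ is feasible near the origin for all sufficiently small $\mathcal W$. Conversely, if (2) is feasible at one state, then a stationary filter of some length exists.*

**Proof.** Given a stationary filter, choose $\sigma>0$ with $\sigma\bigoplus_kP_k\bar{\mathcal W}\subseteq\mathcal X$ and $\sigma\bigoplus_kM_k\bar{\mathcal W}\subseteq\mathcal U$. For $x\in\sigma\bar{\mathcal W}$, set $\alpha=0$, $\sigma_i=\sigma$, and
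$$z_i=P_ix,\quad v_i=M_ix,\quad \Phi^e_{i,j}=\sigma P_{i-1-j},\quad \Phi^\nu_{i,j}=\sigma M_{i-1-j}.$$
Define $p,\Sigma,\Xi$ by (2a)–(2c) and $\Gamma=0$. Then (2d)–(2f) hold. The singleton in (2g) is $R_i^\pm x$, and the matrices in (2g) and (2h) are $\sigma R^\pm_{i-1-j}$ and $\sigma R^\pm_{N-1-j}$. Both inclusions thus follow from (3) if $\mathcal W\subseteq\sigma(1-\rho)\bar{\mathcal W}$.

Conversely, (2h) implies $\sigma_N>0$. For $0\le k<N$ and $j\ge0$, set
$$\sigma_NP_k=\Phi^e_{N,N-1-k},\quad \sigma_NM_k=\Phi^\nu_{N,N-1-k},\quad \sigma_NP_{N+j}=A_{K_f}^j\Gamma,\quad M_{N+j}=K_fP_{N+j}.$$
By (2c), the matrices $\sigma_NR_k^\pm$ with $k<N$ are those in (2h), while $R^\pm_{N+j}=\pm\gamma EK_fP_{N+j}$. Iterating (2f) from $0\in\mathcal Z_f$ gives $\bigoplus_{j\le L}A_{K_f}^j\Gamma\bar{\mathcal W}\subseteq\alpha\mathcal Z_f$ for every $L$. Since $\mathcal W\supseteq\epsilon\sigma_N\bar{\mathcal W}$ for some $\epsilon>0$, constraint (2h) places all partial sums in (3) inside $(1-\epsilon)\bar{\mathcal W}$. Truncation completes the proof. ∎

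**Remark 1.** A stationary filter defines the linear time-invariant controller
$$\bar w(k)=x(k)-\sum_{j\ge1}P_j\bar w(k-j),\qquad u(k)=\sum_{j\ge0}M_j\bar w(k-j).$$
As in [12], the closed loop satisfies $\bar w(k+1)=\sum_jR_j^{\delta(k)}\bar w(k-j)+w(k)$, where $R_j^\delta$ interpolates $R_j^\pm$ affinely. It is exponentially stable by (3). Hence solvability at $\gamma$ implies the existence of a contractive set, and $\gamma_F\le\gamma_\star$.

## 4 Exact Feasibility Criterion

Let $d$ be the number of eigenvalues of $A$ with modulus at least one, counted with multiplicity. We call these the *non-decaying modes*. Let $\Pi$ be the associated spectral projection and $A_u$ the restriction of $A$ to its range. Put
$$Z=A_u^{-1},\qquad b=\Pi B,\qquad b_\pm=\Pi B_\pm.$$
Let $\mathbb A$ be the commutative algebra of real polynomials in $Z$. By stabilizability, $b$ is cyclic, i.e., $Y\mapsto Yb$ is a bijection from $\mathbb A$ onto the range of $\Pi$. Define
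$$\mathcal K=\{\psi(Z)\mid \psi\text{ a real polynomial},\ \psi(0)=0,\ \|\psi\|_1<1\}.$$
This set is symmetric and convex, and its elements have spectral radius below one. It is open in $\mathbb A$, since $Z,\dots,Z^d$ span $\mathbb A$. Allowing power series with radius of convergence above one does not enlarge $\mathcal K$, because a small tail can be replaced by a small polynomial. We omit the argument $Z$ when no confusion arises.

**Theorem 3.** *The following statements are equivalent:*

*(a) SLTMPC is solvable at $\gamma$.*

*(b) There exist $\psi_\pm\in\mathcal K$ with*
$$(I-\psi_-)b_+=(I-\psi_+)b_-. \tag{4}$$

*(c) No nonzero functional $\xi^\top$ on the range of $\Pi$ satisfies*
$$\xi^\top(b_+-b_-)\ge\sup_{k\ge1}|\xi^\top Z^kb_+|+\sup_{k\ge1}|\xi^\top Z^kb_-|. \tag{5}$$

*If $d=n$ and (b) holds, the horizon $N=\max\{n,\deg\psi_+,\deg\psi_-\}$ suffices.*

**Proof.** *(b)⇒(a).* We construct a stationary filter column by column. The first columns $q_k$ of $P_k$ and $m_k$ of $M_k$ are defined by $q_0=E$ and
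$$m_k=\frac{\psi_{+,k+1}-\psi_{-,k+1}}{2\gamma},\qquad q_{k+1}=Aq_k+\frac{\psi_{+,k+1}B_--\psi_{-,k+1}B_+}{2\gamma}.$$
Substitution shows that the first column of $R_k^\pm$ is $\psi_{\pm,k+1}E$. For $L\ge\deg\psi_\pm$, condition (4) gives
$$2\gamma Z^L\Pi q_L=b_+-b_-+\psi_+b_--\psi_-b_+=0.$$
Thus $q_L$ lies in the stable subspace of $A$, and $q_k\to0$.

Take the other columns of $P_k$ and $M_k$ from $(A+BK)^k$ and $K(A+BK)^k$, with $A+BK$ Schur. The corresponding columns of $R_k^\pm$ are those of $\pm\gamma EM_k$, so only the first row of $R_k^\pm$ is nonzero. For $\bar{\mathcal W}=[-1,1]\times[-\epsilon,\epsilon]^{n-1}$, all partial sums in (3) are admissible if
$$\|\psi_\pm\|_1+\epsilon\gamma\sum_k\sum_{j\ge2}|(M_k)_j|\le\rho.$$
This holds with $\rho<1$ for small $\epsilon$. Truncation and Lemma 2 yield (a). If $d=n$, we choose $K$ deadbeat, so that $P_N=0$ at the stated horizon.

*(a)⇒(b).* Take a stationary filter for a box with half-widths $h_1=1,h_2,\dots,h_n$. The polynomials $P=\sum P_k\zeta^k$, $M=\sum M_k\zeta^k$, and $R^\pm=\sum R^\pm_k\zeta^{k+1}$ satisfy
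$$(I-\zeta A)P-\zeta B_\pm M=I-R^\pm,\qquad \sum_j\|(R^\pm)_{ij}\|_1h_j\le\rho h_i.$$
Rows $2,\dots,n$ of $R^+$ and $R^-$ coincide. By the contraction mapping theorem in the norm $\max_i\|l_i\|_1/h_i$, the equations
$$l_1=1,\qquad l_i=\sum_j(R^\pm)_{ij}l_j\quad(i\ge2)$$
have a power series solution with $\|l_i\|_1\le h_i$. This solution is rational and bounded on the closed unit disc, so its radius of convergence exceeds one.

Put $\psi_\pm=\sum_j(R^\pm)_{1j}l_j$. Then $\psi_\pm(0)=0$, $\|\psi_\pm\|_1\le\rho$, and
$$(I-\zeta A)Pl-\zeta B_\pm Ml=(1-\psi_\pm)E.$$
Subtracting these two identities gives $2\gamma\zeta Ml=\psi_+-\psi_-$, and therefore
$$2\gamma(I-\zeta A)Pl=(1-\psi_-)B_+-(1-\psi_+)B_-.$$
The map $\sum f_k\zeta^k\mapsto\sum Z^k\Pi f_k$ annihilates the left-hand side, which proves (4).

*(b)⇔(c).* Statement (b) says that $b_+-b_-\in\mathcal Kb_+\oplus\mathcal Kb_-$. This set is convex. It is also open, being the image of $\mathcal K\times\mathcal K$ under a linear map that is surjective because $b$ is cyclic. Its support function is the right-hand side of (5), so the claim follows by separation. ∎

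**Remark 2.** In the construction above, the model uncertainty only switches the first auxiliary disturbance between the two filters $\psi_\pm$. Arbitrary switching is harmless because both have $\ell_1$ norm below one. With the diagonal scalings of [1, Remarks 2 and 3], the side length $\epsilon$ can be left to the solver.

## 5 Comparison with Nonlinear Feedback

If $d=0$, condition (4) is void and all margins are infinite. We therefore take $d\ge1$ in the proofs below.

### 5.1 Nonresonant Systems

**Assumption 1.** The matrix $A$ has no eigenvalue outside the unit circle. If $e^{\pm i\omega_1},\dots,e^{\pm i\omega_s}$ are its distinct non-real eigenvalues on the circle, then $\pi,\omega_1,\dots,\omega_s$ are linearly independent over $\mathbb Q$.

The assumption permits Jordan blocks, the eigenvalues $\pm1$, and any number of undamped modes with generic frequencies.

**Theorem 4.** *Under Assumption 1, SLTMPC is solvable at $\gamma$ if and only if $(A,B+\delta E)$ is stabilizable for every constant $|\delta|\le\gamma$. In particular, $\gamma_F=\gamma_\star$.*

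**Proof.** A contractive set makes each of these pairs stabilizable. By Remark 1, it remains to prove that their stabilizability implies solvability.

Suppose that $\xi\ne0$ satisfies (5). The sequence $\xi^\top Z^kb_+$ is bounded and has the form $\sum_\lambda c_\lambda(k)\lambda^k$, with polynomials $c_\lambda$ and distinct unimodular $\lambda$. Hence every $c_\lambda$ is constant. Let $\chi(\zeta)=\prod_\lambda(\zeta-\lambda)$, taken over the distinct eigenvalues of $Z$. Then $\xi^\top\chi(Z)Z^kb_+=0$ for all $k\ge1$. Since $b_+$ is cyclic, $\xi^\top\chi(Z)=0$. Consequently, $\xi^\top=\sum_\lambda\xi_\lambda$ with row vectors satisfying $\xi_\lambda Z=\lambda\xi_\lambda$.

For every real vector $y$,
$$\sup_{k\ge1}|\xi^\top Z^ky|=\sum_\lambda|\xi_\lambda y|.$$
Indeed, choose the parity of $k$ such that the terms for $\lambda=\pm1$ have a common sign. Along this parity, Kronecker's theorem aligns all other terms with that sign to arbitrary accuracy.

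Inequality (5) now forces all $\xi_\lambda b_\pm$ to be real, with $\xi_\lambda b_+\ge0\ge\xi_\lambda b_-$. Any nonzero $\xi_\lambda$ thus annihilates a point of the segment $[b_-,b_+]$. By the Hautus test, this contradicts stabilizability. Theorem 3 concludes the proof. ∎

For these systems, not even a controller that knows the true constant parameter can exceed the margin of SLTMPC.

### 5.2 Systems with Two Non-decaying Modes

We now allow eigenvalues outside the unit circle. The main step extracts two scalar filters from an arbitrary contractive set. In the plane, the whole set turns out to be generated by one corner of a circumscribed parallelogram.

**Lemma 5.** *If $1\le d\le2$ and a contractive set exists, then there are $\psi_\pm\in\mathcal K$ and $\mu_\pm>0$ with*
$$\mu_+(I-\psi_-)b_+=\mu_-(I-\psi_+)b_-. \tag{6}$$

**Proof.** Projecting with $\Pi$ gives a set $\mathcal S$ that is contractive for $(A_u,b_\pm)$. The segment $[b_-,b_+]$ avoids the origin, since $A_u$ is not Schur. If $b_\pm$ are linearly dependent, (6) therefore holds with $\psi_\pm=0$.

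Otherwise, use coordinates with $b_+=(1,0)$ and $b_-=(0,1)$. Let $c=(c_1,c_2)$, where $c_i$ is the maximum of the $i$-th coordinate over $\mathcal S$. We claim that
$$A_u\mathcal S\subseteq\rho\,\mathrm{co}(\mathcal S\cup\{\pm c\}). \tag{7}$$
Let $y\in\rho^{-1}A_u\mathcal S$, so that $y-ub_\pm\in\mathcal S$ for some $u$. By symmetry, we may assume $u\ge0$. The two memberships give $y_2\le c_2$ and $y_1\le c_1$. Hence $\xi^\top y\le\xi^\top c$ whenever $\xi_1,\xi_2>0$. If $\xi_1\le0$, then $\xi^\top y\le\xi^\top(y-ub_+)\le h_{\mathcal S}(\xi)$, and the case $\xi_2\le0$ is analogous. This proves (7).

Iterating (7) yields
$$\mathcal S\subseteq\mathrm{co}\big(\rho^LZ^L\mathcal S\cup\{\pm\rho^kZ^kc\mid1\le k\le L\}\big).$$
As $\rho^LZ^L\to0$, the set $\mathcal S$ lies in the closure of $\rho\mathcal Kc$. Since $\mathcal S$ has interior, $c$ is cyclic. Thus $\mathcal Kc$ is an open convex neighborhood of the origin, and $\mathcal S\subseteq\mathcal Kc$.

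By the definition of $c$, there are $\mu_\pm\ge0$ with $c-\mu_\pm b_\pm\in\mathcal S$. Writing these points as $\psi_\pm c$ gives $\mu_\pm b_\pm=(I-\psi_\pm)c\ne0$. Hence $\mu_\pm>0$, and both sides of (6) equal $(I-\psi_-)(I-\psi_+)c$. ∎

Equation (6) differs from (4) only by the weights $\mu_\pm$. To remove them, let $D\in\mathbb A$ be defined by $b_\pm=(I\pm D)b$, and put
$$\Omega=\{g(I-\psi)^{-1}\mid\psi\pm g\in\mathcal K\}.$$
Substituting $\psi_\pm=\psi\mp g$ in (4) shows that, for $s>0$,
$$\text{SLTMPC is solvable at }s\gamma\iff sD\in\Omega. \tag{8}$$
Taking $\psi=0$ gives $\mathcal K\subseteq\Omega$. Replacing $(\psi,g)$ by $(\psi+s_2g,s_1g)$ gives, for real $s_1,s_2$,
$$Y\in\Omega,\ |s_1|+|s_2|\le1\implies s_1Y(I-s_2Y)^{-1}\in\Omega. \tag{9}$$

**Theorem 6.** *If $d\le2$, then, for any state dimension $n$,*
$$\gamma_F\le\gamma_\star\le100\,\gamma_F.$$
*If in addition $A$ has no eigenvalue outside the unit circle, then $\gamma_F=\gamma_\star$.*

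**Proof.** Let a contractive set exist at $\gamma$, and take $\mu_\pm,\psi_\pm$ from Lemma 5.

First, suppose that all eigenvalues of $Z$ are unimodular. Then $I$ lies in the closure of $\mathcal K$. For diagonalizable $Z$, this holds because $Z^k\to I$ along a subsequence. Otherwise, one of $\pm Z$ is a unipotent $2\times2$ matrix $U$, and $I=((k+1)U-U^{k+1})/k$ has coefficient norm $(k+2)/k\to1$. Scale the weights such that $\mu_\pm\le1$. Since $\mathcal K$ is open and convex, it contains
$$\psi'_\mp=(1-\mu_\pm)I+\mu_\pm\psi_\mp.$$
These elements satisfy (4), so SLTMPC is solvable at $\gamma$.

Now suppose that $A$ has an eigenvalue outside the unit circle. Scale the weights to $\mu_\pm=1\pm t$ with $|t|<1$. Write $\psi_\pm=\psi\mp g$ and $Y_0=g(I-\psi)^{-1}\in\Omega$. Then (6) becomes
$$(1+t)(I-Y_0)(I+D)=(1-t)(I+Y_0)(I-D),$$
that is, $D(I-tY_0)=Y_0-tI$. It follows that
$$D=2Y-tI,\qquad Y:=\tfrac{1-t^2}{2}\,Y_0(I-tY_0)^{-1}. \tag{10}$$
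Here $Y\in\Omega$ by (9), because $(1-t^2)/2+|t|\le1$. For $d=1$, the proof of Lemma 5 gives $Y=0$. We distinguish two cases.

*Case 1: the spectral radius of $Y$ is at least one.* If $\|\psi\pm g\|_1<1$ and $\zeta\in[-1,1]$, then $|\psi(\zeta)|+|g(\zeta)|<1$, and so $|g(\zeta)/(1-\psi(\zeta))|<1$. The eigenvalues of $Z$ are therefore non-real, and evaluation at one of them identifies $\mathbb A$ with $\mathbb C$. Set
$$s_1=\frac{|D|^2}{18|Y|^2},\qquad s_2=\frac{t}{2|Y|^2}.$$
Since $|Y|\ge1$ and $|D|\le3|Y|$, both numbers have modulus at most $1/2$. Moreover, $1/Y-s_2=\bar D/(2|Y|^2)$, so $s_1Y/(1-s_2Y)=D/9$. By (9), $D/9\in\Omega$.

*Case 2: the spectral radius of $Y$ is below one.* Lemma 9 in Appendix A gives $Y\in25\mathcal K$ and represents $tI$ with coefficient norm at most 48. By (10), $D\in98\mathcal K$, so $D/100\in\mathcal K\subseteq\Omega$.

In both cases, (8) shows that SLTMPC is solvable at $\gamma/100$. ∎

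### 5.3 A Resonant System

The next example violates both Assumption 1 and the bound $d\le2$.

**Proposition 7.** *There is a system (1) with $n=4$ and all eigenvalues on the unit circle such that $\gamma_F\le2$ and $\gamma_\star=\infty$.*

**Proof.** On $\mathbb R^4\cong\mathbb C^2$, take $A=\mathrm{diag}(e^{i\omega},e^{2i\omega})$ with $\omega/\pi$ irrational, $B=(i,-i)$, and $E=(1,1)$. Condition (5) is coordinate free, so any basis starting with $E$ may be used in (1). For $\xi^\top x=\mathrm{Re}(a_1x_1+a_2x_2)$, we have $\xi^\top A^kE=\varepsilon(k\omega)$ and $\xi^\top A^kB=\beta(k\omega)$, with real functions determined by
$$\varepsilon(\vartheta)-i\beta(\vartheta)=a_1e^{i\vartheta}+\bar a_2e^{-2i\vartheta}. \tag{11}$$

For $(a_1,a_2)=(2,1)$, we get
$$3-\varepsilon=2(1-\cos\vartheta)(2+\cos\vartheta)\ge2(1-\cos\vartheta)|\sin\vartheta|=|\beta|.$$
Also $\varepsilon\ge-3/2$ and $|\beta|\le3$. Together these give $|\beta\pm2\varepsilon|\le6$. At $\gamma=2$, the left-hand side of (5) is $4\varepsilon(0)=12$, so (5) holds and $\gamma_F\le2$.

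Now fix any $\gamma$ and $\xi\ne0$. We claim that $|\beta|>\gamma|\varepsilon|$ on some interval. If $|a_1|\ne|a_2|$, the curve (11) winds around the origin and meets the imaginary axis at a nonzero point. Otherwise, it equals $2|a_1|e^{i(c_1-\vartheta/2)}\cos(3\vartheta/2+c_2)$ for real $c_1,c_2$. The exponential is imaginary at some $\vartheta$ and the cosine has isolated zeros, which proves the claim.

Apply the claim with $\xi=x$, a Euclidean unit vector. By density, some $k\ge1$ satisfies $|(A^kx)^\top B|>\gamma|(A^kx)^\top E|$. Hence $k-1$ zero inputs followed by one small input strictly reduce the norm for all $\delta$. By compactness, finitely many such input sequences give a uniform reduction on the unit sphere. Scaling and Lemma 1(b) yield a contractive set. ∎

## 6 Comparison with Static Gains

Consider the oscillator
$$A=(1+\tau)\begin{bmatrix}\cos\omega&-\sin\omega\\ \sin\omega&\cos\omega\end{bmatrix},\qquad B+\delta E=\begin{bmatrix}\delta\\1\end{bmatrix}, \tag{12}$$
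with $\tau\ge0$, $\omega=\pi\varphi$, and $\varphi=(\sqrt5-1)/2$. The example is inspired by the continuous-time separation of nonlinear and static feedback in [7]. The point here is that the linear responses in (2) recover the advantage of nonlinear feedback. Let $f_1=f_2=1,f_3=2,\dots$ be the Fibonacci numbers.

**Theorem 8.** *For system (12), the following statements hold.*

*(a) For every $\tau\ge0$, $\gamma_S\le15$.*

*(b) For $\tau=0$ and $j\ge2$, SLTMPC is solvable with horizon $N=f_{j+1}$ at every $\gamma<\cot(\pi\varphi^j/2)$. In particular, $\gamma_F=\infty$.*

*(c) As $\tau\downarrow0$, both $\gamma_F$ and $\gamma_\star$ are $\Theta(\tau^{-1/3})$. A horizon $N\le\tau^{-1/3}$ attains this order.*

**Proof.** Part (a) is proved in Appendix B. For the other parts, identify $\mathbb A$ with $\mathbb C$, so that $Z=e^{-i\omega}/(1+\tau)$ and $D=-i\gamma$.

Recall that $f_j\varphi-f_{j-1}=-(-\varphi)^j$. For $k\in\{f_j,f_{j+1}\}$, suitable signs therefore give $\pm Z^k=(1+\tau)^{-k}e^{i\theta_k}$. The two angles have opposite signs and moduli $\pi\varphi^j$ and $\pi\varphi^{j+1}$. These two points form the base of a triangle with apex $1$.

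Suppose both base angles are at most $\vartheta<\pi/2$, and let $\gamma<\cot\vartheta$. Multiply the two points by a factor slightly below one. The base then lies in $\mathcal K$, and the cotangents of the base angles still exceed $\gamma$. If $\psi$ is the foot of the altitude from $1$, both points $\psi\pm D(1-\psi)$ lie on the base. Hence (4) has a solution of degree at most $f_{j+1}$, and Theorem 3 applies with this horizon.

For $\tau=0$, the inscribed angle theorem gives the base angles $\pi\varphi^j/2$ and $\pi\varphi^{j+1}/2$. This proves (b).

For small $\tau>0$, let $N=f_{j+1}$ be the largest Fibonacci number not exceeding $\tau^{-1/3}$. The base angles sum to
$$\sum_{k\in\{f_j,f_{j+1}\}}\arctan\frac{(1+\tau)^k-\cos\theta_k}{|\sin\theta_k|}=O(1/N),$$
because $|\theta_k|=\Theta(1/N)$ and $(1+\tau)^k-1=O(N^{-2})$. This proves the lower bound in (c).

For the upper bound, the standard estimate $\mathrm{dist}(k\varphi,\mathbb Z)\ge1/(3k)$ gives, with absolute constants $c,c'>0$,
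$$1-|\mathrm{Re}\,Z^k|\ge c\max\{\min(1,k\tau),k^{-2}\}\ge c'\tau^{2/3}.$$
Thus $|1-\psi|\ge c'\tau^{2/3}$ for all $\psi\in\mathcal K$. If $\psi\pm g\in\mathcal K$, then $|g|^2<1-|\psi|^2\le2|1-\psi|$. By (8), solvability implies
$$\gamma^2=\frac{|g|^2}{|1-\psi|^2}\le\frac{2}{c'\tau^{2/3}}.$$
Theorem 6 transfers this order to $\gamma_\star$. ∎

Table 1 evaluates the bound in (b), which is asymptotically about $0.88N$. From $N=21$ on, the constraints (2) are feasible at uncertainty levels where no static gain has a bounded RPI set. Every tube-based scheme that requires such a set is then inapplicable.

*Table 1. Guaranteed uncertainty levels for (12) with $\tau=0$, rounded down.*

| Horizon $N$ | 5 | 8 | 13 | 21 | 34 |
|---|---|---|---|---|---|
| $\gamma$ | 4.28 | 7.01 | 11.39 | 18.46 | 29.89 |

## 7 Conclusions

For single-input systems with one uncertain input parameter, we characterized when filter-based SLTMPC with a box is feasible under small additive disturbances. Although its predictions use linear feedback, the method attains the nonlinear margin under Assumption 1, and a fixed fraction of it for at most two non-decaying modes. Its advantage over static gains is unbounded.

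The results concern feasibility and do not quantify the admissible size of $\mathcal W$ or the closed-loop cost. The constant 100 is not optimized. It remains open whether an absolute constant exists for three non-decaying modes, and whether general polytopes $\bar{\mathcal W}$ close the gap in Proposition 7.

## References

[1] J. Sieber, A. Didier, and M. N. Zeilinger, "Computationally efficient system level tube-MPC for uncertain systems – extended version," arXiv:2406.12573.

[2] S. Chen, V. M. Preciado, M. Morari, and N. Matni, "Robust model predictive control with polytopic model uncertainty through system level synthesis," *Automatica*, 2024.

[3] M. Lorenzen, M. Cannon, and F. Allgöwer, "Robust MPC with recursive model update," *Automatica*, 2019.

[4] J. Köhler, E. Andina, R. Soloperto, M. A. Müller, and F. Allgöwer, "Linear robust adaptive model predictive control: Computational complexity and conservatism," *Proc. IEEE CDC*, 2019.

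[5] W. Langson, I. Chryssochoos, S. V. Raković, and D. Q. Mayne, "Robust model predictive control using tubes," *Automatica*, 2004.

[6] F. Blanchini, "Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions," *IEEE Trans. Autom. Control*, 1994.

[7] F. Blanchini and A. Megretski, "Robust state feedback control of LTV systems: Nonlinear is better than linear," *IEEE Trans. Autom. Control*, 1999.

[8] R. M. Jungers, A. D'Innocenzo, and M. D. Di Benedetto, "Modeling, analysis and design of linear systems with switching delays," arXiv:1401.1673.

[9] A. Rantzer and A. Megretski, "A convex parameterization of robustly stabilizing controllers," *IEEE Trans. Autom. Control*, 1994.

[10] X. Zeng, N. Ozay, and M. Sznaier, "Benefits of linear dynamic state feedback in co-stabilization," arXiv:2609.23692.

[11] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010.

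[12] N. Matni, Y.-S. Wang, and J. Anderson, "Scalable system level synthesis for virtually localizable systems," *Proc. IEEE CDC*, 2017.

[13] B. T. Polyak and M. E. Halpern, "Optimal design for discrete-time linear systems via new performance index," *Int. J. Adapt. Control Signal Process.*, 2001.

[14] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, 1980.

## A Estimates for Theorem 6

Part (b) of the following lemma combines the conformal map of the classical gain margin problem [14] with one step of Schur's algorithm.

**Lemma 9.** *Let $d\le2$, let a contractive set exist, and let $A$ have an eigenvalue outside the unit circle. Suppose $D=2Y-tI$ with $Y\in\Omega$ and $t\in(-1,1)$.*

*(a) There is a real polynomial $f$ with $f(0)=0$, $\|f\|_1\le48$, and $f(Z)=tI$.*

*(b) If $d=2$ and $Y$ has spectral radius below one, then $Y\in25\mathcal K$.*

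**Proof.** Write $Y=V(Z)$ with $V=g/(1-\psi)$, where the polynomials $\psi,g$ vanish at zero and $\|\psi\pm g\|_1<1$. Denote the eigenvalues of $Z$ by $\zeta_i$, with $|\zeta_1|<1$.

*(a)* Let $\mathcal S$ be the projected contractive set. Let $\bar u$ be the maximum of $|u|$ over all pairs with $x\in\mathcal S$ and $A_ux+b_\pm u\in\rho\mathcal S$. It is finite because $b\ne0$, and positive because $A_u$ is not Schur. Taking half the difference of the two successors of a maximizing pair shows that $\bar uDb\in\mathcal S$.

Start from this point with $\delta=0$. Contractivity gives inputs $|u_k|\le\rho^k\bar u$ that keep $x_k\in\rho^k\mathcal S$. Hence $\bar uDb=-\sum_{k\ge0}u_kZ^{k+1}b$. Since $b$ is cyclic, $D=G(Z)$ for a series with $G_0=0$ and $|G_k|\le\rho^{k-1}$.

The function $T=G-2V+t$ satisfies $T(Z)=0$. As $Z$ has a cyclic vector, $T$ vanishes at the $\zeta_i$ with their multiplicities. On $|\zeta|\le1/2$ we have $|G|\le1$ and $|V|\le1$, so $|T|\le4$. Jensen's inequality gives
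$$|t|=|T(0)|\le4\prod_i\min(1,2|\zeta_i|)\le\frac{16}{|\det A_u|}.$$
For $d=1$ we have $I=A_uZ$. For $d=2$, the Cayley–Hamilton theorem gives $I=(\operatorname{tr}A_u)Z-(\det A_u)Z^2$. In both cases the coefficient norm is at most $3|\det A_u|$, which proves (a).

*(b)* The polynomials $1-\psi\pm g$ have positive real part on the closed unit disc. With principal square roots, define
$$F=\frac{\sqrt{1-\psi+g}-\sqrt{1-\psi-g}}{\sqrt{1-\psi+g}+\sqrt{1-\psi-g}}.$$
This function is analytic near the closed disc, where $|F|<1$ and $V=2F/(1+F^2)$. Also $F(0)=0$.

Put $\eta_i=F(\zeta_i)^2$. Since $|V(\zeta_i)|<1$,
$$|1+\eta_i|\ge\max\{2|F(\zeta_i)|,\,1-|F(\zeta_i)|^2\}\ge\kappa:=2(\sqrt2-1).$$
Applying the Cayley–Hamilton theorem to $I+F(Z)^2$ gives $Y=ZH(Z)$, where
$$H(\zeta)=\frac{2F(\zeta)}{\zeta}\cdot\frac{1+\eta_1+\eta_2-F(\zeta)^2}{(1+\eta_1)(1+\eta_2)}.$$
By the Schwarz lemma, $|H|\le2(1+2/\kappa)/\kappa=4+3\sqrt2<25/3$ on the closed disc.

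Let $h=3H/25$, $a=h(\zeta_1)$, and $\beta(\zeta)=(\zeta-\zeta_1)/(1-\bar\zeta_1\zeta)$. Then
$$h=\frac{a+\beta h_1}{1+\bar a\beta h_1},\qquad h_1:=\frac{h-a}{(1-\bar ah)\beta},$$
where $h_1$ is analytic and $|h_1|<1$ on the closed disc. Replace $h_1$ by the constant $h_1(\zeta_2)$ and call the result $\tilde h$. The difference $h-\tilde h$ is divisible by $(\zeta-\zeta_1)(\zeta-\zeta_2)$, so $\tilde h(Z)=h(Z)$.

The function $\tilde h$ is constant or a Möbius map, and it sends the closed disc into the open disc. It therefore equals $c_0+c_1(\zeta-a_1)/(1-\bar a_1\zeta)$ with $|c_0|+|c_1|<1$ and $|a_1|<1$. The last fraction has $\ell_1$ norm $1+2|a_1|$, so $\|\tilde h\|_1<3$. Thus $Y=\frac{25}{3}Z\tilde h(Z)$, and taking real parts of the coefficients gives $Y\in25\mathcal K$. ∎

## B Oscillator – Static Margin

**Proof of Theorem 8(a).** It suffices to exclude $\gamma=15$. Suppose $\mathcal S$ is contractive under $u=Kx$, so that $K\neq0$. For a unit vector $\xi$, let $x_\xi$ maximize $\xi^\top Ax$ over $\mathcal S$. This point is unique for almost all $\xi$. Contractivity gives
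$$\rho h_{\mathcal S}(\xi)\ge h_{\mathcal S}(A^\top\xi)+q(\xi)|Kx_\xi|,\qquad q(\xi):=\gamma|\xi_1|-|\xi_2|.$$
Integrate over directions modulo sign. Since $A$ is a rotation scaled by $1+\tau\ge1$, we obtain
$$\int q(\xi)|Kx_\xi|<0. \tag{13}$$

We next bound $|Kx_\xi|$ from below on an arc. Choose orthonormal coordinates with $Kx=\|K\|y_1$. Let $(U,y)$ maximize $y_1$ over $\mathcal S$, with $y\ge0$ after a reflection if necessary. Let $\ell$ be the half-length of $\mathcal S\cap\ker K$. The input vanishes at $(0,\ell)$, so the image of this point under $A$ lies in $\mathcal S$. Hence $U\ge\ell\sin\omega\ge0.93\,\ell$.

Any point $(sU,y_2)\in\mathcal S$ has $|s|\le1$ and satisfies
$$y_2\le sy+(1+|s|)\ell.$$
To see this, join it to $(-U,-y)$ if $s\ge0$, or to $(U,y)$ if $s<0$, and intersect the segment with $\ker K$. If the point is a maximizer in direction $(\cos\vartheta,\sin\vartheta)$ with $0\le\vartheta\le0.43$, comparison with $(U,y)$ gives
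$$(1-s)U\le(y_2-y)\tan\vartheta\le(1+|s|)\,\ell\tan0.43\le(1+|s|)U/2.$$
Thus $s\ge1/3$. The ratio $|Kx_\xi|/(\|K\|U)$ is therefore at most one everywhere, and at least $1/3$ on an arc $J$ of length $0.43$.

On any such arc, $\int_J|\xi_1|\ge2(1-\cos0.215)>0.046$. The negative part of $q$ has integral $2(\sqrt{1+\gamma^2}-\gamma)\le1/\gamma$. Consequently,
$$\frac{1}{\|K\|U}\int q(\xi)|Kx_\xi|\ge\frac{15\cdot0.046-0.43}{3}-\frac1{15}>0,$$
which contradicts (13). ∎
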